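\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assumption}{Assumption}

\title{Two discriminators at a time --- the cubic complexity of minimax problems with clipped weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight clipping confines the parameters of a Wasserstein GAN to a box. This leads us to study convex-concave minimax problems on boxes of radius $R$, with nonsmooth regularizers and a coupling function that is $L$-smooth in the maximum norm. The usual $\mathcal O(1/k)$ bound of the \emph{Forward-Backward-Forward (FBF)} method then grows linearly with the number of parameters. We determine the complexity of this problem in high dimension: up to logarithmic factors, $(LR^2/\varepsilon)^3$ gradient evaluations are necessary and sufficient for a minimax gap of $\varepsilon$. The upper bound is attained by an explicit method which trains two discriminators and uses their disagreement as a diagonal metric for the generator. The lower bound holds for all first-order methods, including randomized ones. Hence the optimal rate is $k^{-1/3}$, although the rate $1/k$ is available on boxes both for smooth minimization and for suitably rescaled bilinear games.
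\end{abstract}

\section{Introduction}

\emph{Generative Adversarial Networks (GANs)}~\cite{gan} are trained by letting a generator and a discriminator play a zero-sum game. In the \emph{Wasserstein GAN (WGAN)}~\cite{wgan} the weights of the discriminator are clipped, so that the game carries a box constraint. B\"ohm, Sedlmayer, Csetnek and Bo\c t~\cite{bscb} treat this constraint, and an L1 penalty replacing it, as nonsmooth regularizers. For convex-concave problems they prove that Tseng's \emph{Forward-Backward-Forward (FBF)} method~\cite{tseng} decreases the minimax gap at the rate $\mathcal O(1/k)$.

Their bound is proportional to the squared Euclidean diameter of the feasible set, which for a box grows linearly with the number of parameters. It therefore says little in the regime of interest for neural networks, where there are more parameters than iterations. Smooth minimization has the same difficulty, and there it disappears once smoothness is measured in the norm whose ball is the box. It is natural to hope that the rate $\mathcal O(1/k)$ for minimax problems can be freed from the dimension in the same way. We show that this is impossible, and we find the rate that takes its place.

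\paragraph{Contribution.}
We consider convex-concave problems on boxes of radius $R$ in total dimension $m$, whose coupling function has an $L$-Lipschitz gradient with respect to the maximum norm. Let $\kappa=LR^2/\varepsilon$.

We give a deterministic method that reaches a minimax gap of $\varepsilon$ with $\mathcal O(\kappa^3\log^7(2m\kappa))$ gradient evaluations, for arbitrary convex regularizers. With clipping and L1 penalties all of its steps are in closed form.

We also prove that every first-order method needs $\Omega(\kappa^3/\log^6\kappa)$ evaluations once the dimension exceeds a polynomial in $\kappa$. The exponent three is thus exact. To our knowledge, the best published lower bound for this class is linear in $\kappa$, and no published upper bound is polynomial in $\kappa$ and $\log m$.

\paragraph{Organization.}
Section~\ref{sec:setting} introduces the problem and reviews the available methods and lower bounds. Section~\ref{sec:main} contains the method and the main theorems, and Section~\ref{sec:example} specializes the method to the regularizers used for WGANs. Refined statements and all proofs are in the appendix.

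\section{Weight clipping as a minimax problem on boxes}\label{sec:setting}

\subsection{Convex-concave minimax problems}

As in~\cite{bscb}, we idealize GAN training by the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}\max_{y\in\R^n}\ \Psi(x,y):=f(x)+\Phi(x,y)-h(y),
\end{equation}
and write $m=d+n$. We call $x$ the generator and $y$ the discriminator. In our setting both are clipped.

\begin{assumption}\label{ass:box}
The functions $f$ and $h$ are proper, convex and lower semicontinuous, with $\dom f\subseteq[-R,R]^d$ and $\dom h\subseteq[-R,R]^n$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The function $\Phi:\R^d\times\R^n\to\R$ is convex-concave and differentiable, and
\[
 \nrm{\nabla\Phi(z)-\nabla\Phi(z')}_1\le L\nrm{z-z'}_\infty\qquad\forall z,z'\in\R^m.
\]
\end{assumption}

The regularizers and the constants $L,R$ are known. The function $\Phi$ is accessible only through \emph{queries}, each of which returns $\Phi(z)$ and $\nabla\Phi(z)$ at a chosen point $z$.

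\subsection{Solving minimax problems on boxes}

Assumption~\ref{ass:smooth} implies that $\nabla\Phi$ is $L$-Lipschitz in the Euclidean norm. The result of~\cite{bscb} then bounds the gap of FBF after $K$ iterations by $2mLR^2/K$. Bounds of the same type hold for \emph{Extragradient}~\cite{korpelevich,mirrorprox}. Passing to \emph{Mirror Prox}~\cite{mirrorprox} does not remove the factor $m$, because a function that is $1$-strongly convex for $\nrm\cdot_\infty$ has range $\Omega(m)$ on the unit box, see~\cite{sidfordtian}.

Several special cases avoid this obstacle. For minimization, the \emph{Frank-Wolfe} method~\cite{fw,jaggi} has error $\mathcal O(LR^2/K)$, which Guzm\'an and Nemirovski~\cite{gn} showed to be optimal up to a logarithm. For bilinear games between a box and a simplex, Sherman's \emph{area convexity}~\cite{sherman} gives the rate $1/K$ up to a logarithm in the dimension, see also~\cite{jt}. For a bilinear game between two boxes, Grothendieck's factorization theorem~\cite{pisier} provides a diagonal rescaling, depending on the matrix, after which FBF has gap $\mathcal O(LR^2/K)$. Frank-Wolfe schemes for nonlinear saddle point problems are studied in~\cite{gjl,clzy,gsh}. Their guarantees require strong convexity assumptions or involve Euclidean diameters.

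On the side of lower bounds, the Euclidean rate $1/K$ is already tight for problems with bilinear coupling~\cite{ouyangxu}. The exponent is known to depend on the geometry: on $\ell_1$ balls with Euclidean smoothness it improves to $1/K^2$, up to logarithms~\cite{loginov}. Shugart and Altschuler~\cite{shugart} showed that, for quadratic problems, treating the two players differently gains a constant factor over the reduction to a monotone operator. Our method also treats the players differently, and it does not use that reduction.

\subsection{Regularizers}

The method accesses the regularizers in two ways. It takes proximal steps in a diagonal metric, and it minimizes a regularizer plus a linear function. It also evaluates the regularizers at the resulting points. The lower bound needs no regularizers beyond the indicator functions of the two boxes.

\section{Main results}\label{sec:main}

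\subsection{Measure of optimality}

We measure the quality of a point by the \emph{minimax gap}
\[
 G(u,v):=\sup_{y\in\dom h}\Psi(u,y)-\inf_{x\in\dom f}\Psi(x,v),
\]
which is $+\infty$ outside $\dom f\times\dom h$. Let $P(x):=\max_y\Psi(x,y)$ and $P^*:=\min_xP(x)$. By the minimax theorem, $G(u,v)$ is the sum of $P(u)-P^*$ and the corresponding error of $v$ in the problem with the players exchanged. It therefore suffices to give a method for minimizing $P$ and to run it twice.

\subsection{Method}

We first normalize the problem. Rescaling the variables and the objective gives $L=R=1$. After one query at the origin we move the affine part of $\Phi$ into the regularizers, so that $\Phi(0)=0$ and $\nabla\Phi(0)=0$. For a parameter $\gamma\in(0,1)$ set
\[
 \lambda:=\frac\gamma d,\qquad T:=\lceil\gamma^{-2}\rceil,\qquad K:=\lceil\gamma^{-1}\log\gamma^{-1}\rceil,\qquad r:=2+\log n,\qquad \omega(y):=\tfrac12\nrm y_r^2 .
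\]

\begin{algo}[two discriminators]\label{alg}
Choose $x_0\in\argmin f$ and $y_0\in\argmin h$. For $k=0,\dots,K-1$ perform the following epoch with center $x=x_k$. Set $y^+=y^-=y_0$ and $g^+=g^-=\nabla_x\Phi(x,y_0)$, and for $t=0,\dots,T-1$ compute
\[
\left\lfloor\begin{array}{l}
 a=\tfrac12(g^++g^-),\qquad e=\tfrac12(g^+-g^-),\qquad D_j=\lambda+|e_j|\\[2pt]
 v_t=\argmin_v\big\{f(v)+\ip a{v-x}+\tfrac12\sum_jD_j(v_j-x_j)^2\big\}\\[2pt]
 u_j=\sign(e_j)\big(\tfrac12(v_{t,j}-x_j)^2+24\log(1+|e_j|/\lambda)\big)\\[2pt]
 x^\pm=x+\gamma(v_t-x\pm u)\\[2pt]
 c^\pm=\nabla_y\Phi(x^\pm,y^\pm)\mp\nabla\omega(y^+-y^-)\\[2pt]
 w^\pm\in\argmax_w\{\ip{c^\pm}w-h(w)\},\qquad G^\pm=\ip{c^\pm}{w^\pm-y^\pm}-h(w^\pm)+h(y^\pm)\\[2pt]
 \text{choose }\sigma\in\{+,-\}\text{ with the larger }G^\sigma\\[2pt]
 y^\sigma\leftarrow y^\sigma+\tfrac4{t+4}(w^\sigma-y^\sigma),\quad\text{then}\quad g^\sigma\leftarrow\nabla_x\Phi(x^\sigma,y^\sigma).
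\end{array}\right.
\]
The epoch ends with
\[
 x_{k+1}=(1-\gamma)x_k+\gamma\sum_{t=0}^{T-1}\frac{2(t+3)}{T(T+5)}\,v_t .
\]
\end{algo}

The reason for two discriminators is the following. A single one would like to ascend the value that remains after the generator has responded. This value is a nonsmooth \emph{concave} function of the generator's gradient, and Frank-Wolfe steps can stall on it. We replace it by a function of two gradients $g^+$ and $g^-$. The new function is close to the old one when $g^+\approx g^-$, but it is \emph{convex} in each argument separately. Its linearization in one argument is then a lower bound, so that an update of one discriminator increases a potential.

Separately convex functions of this kind, including the growth $|e|\log|e|$ that appears here, originate in Burkholder's work on martingale transforms~\cite{burkholder}. They were brought to online learning by Foster, Rakhlin and Sridharan~\cite{zigzag}. Linearizing the convex part of a potential is the principle of the DC algorithm~\cite{dca}, and the diagonal metric is reminiscent of AdaGrad~\cite{adagrad}.

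\subsection{Convergence}

\begin{theorem}[upper bound]\label{thm:upper}
Let Assumptions~\ref{ass:box} and~\ref{ass:smooth} hold, let $0<\varepsilon\le LR^2$ and $\kappa=LR^2/\varepsilon$. Run Algorithm~\ref{alg} once for each player with $\gamma=c/(\kappa\log^2(2m\kappa))$, where $c>0$ is a small absolute constant. The resulting point $(\hat x,\hat y)$ fulfills $G(\hat x,\hat y)\le\varepsilon$. The number of queries is
\[
 \mathcal O\big(\kappa^3\log^7(2m\kappa)\big),
\]
and all of them lie in $[-2R,2R]^m$.
\end{theorem}

Up to logarithms, the method performs $\kappa$ epochs of $\kappa^2$ steps each. The next theorem shows that this product cannot be avoided. The methods it covers may perform arbitrary computations between queries.

\begin{theorem}[lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $N\ge2$ and $L,R>0$, and let $f$ and $h$ be the indicator functions of $[-R,R]^d$ and $[-R,R]^n$. Consider a method that makes $N$ queries and outputs $(\hat x,\hat y)$. If
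\begin{enumerate}[(i)]
\item the method is deterministic, its queries are arbitrary and $d,n\ge CN^2$, or
\item the method is randomized, its queries lie in $[-2R,2R]^m$ and $d,n\ge CN^5$,
\end{enumerate}
then there is a function $\Phi$ fulfilling Assumption~\ref{ass:smooth} for which
\[
 G(\hat x,\hat y)\ge\frac{c\,LR^2}{N^{1/3}\log^2N}.
\]
In case (ii) this holds with probability at least $1/4$.
\end{theorem}

Solving this inequality for $N$ gives the following summary.

\begin{corollary}
Let $\kappa=LR^2/\varepsilon$ be sufficiently large and $d,n\ge C\kappa^{15}$. The number of queries in $[-2R,2R]^m$ needed to guarantee a gap of $\varepsilon$, deterministically or with probability greater than $3/4$, lies between $\Omega(\kappa^3/\log^6\kappa)$ and $\mathcal O(\kappa^3\log^7(m\kappa))$.
\end{corollary}

In particular, no choice of step sizes, preconditioners or proximal geometry gives FBF or any other method a rate of $\mathcal O(1/k)$ with a polylogarithmic dependence on the dimension.

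The proof of Theorem~\ref{thm:lower} follows the usual plan of building a function whose gradient reveals one new coordinate per query and then hiding the coordinates~\cite{ny,gn,ws,cdhs}. The work lies in making a chain of length $\mu^{-3}$ that is only about $\mu^{-1}$-smooth. The smoothed maximum of~\cite{gn} has length $\mu^{-1}$ at this smoothness.

Informally, each player advances a front along the chain and is rewarded for being ahead. Smoothness requires an entropic regularizer of strength $\mu$ on the multipliers that locate the fronts. Such a regularizer would spread the multipliers over the unknown coordinates. We therefore switch it on only behind auxiliary \emph{pointers} that follow the fronts. A pointer has weight $\mu$ and must be held back with slope $\mu^2$, so each coordinate costs $\mu^3$ in function value.

\section{Clipping and soft-thresholding}\label{sec:example}

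This work contains no numerical experiments. We record instead what Algorithm~\ref{alg} does for the two regularizers considered in~\cite{bscb}. In normalized variables, let $f$ and $h$ each be the sum of a penalty $\beta\nrm\cdot_1$ with $\beta\ge0$ and the indicator function of the unit box. The linear terms from the normalization are added to $a$ and $c^\pm$. Writing $b_j=x_j-a_j/D_j$, the two subproblems have the solutions
\[
 v_j=\sign(b_j)\min\big\{1,(|b_j|-\beta/D_j)_+\big\},\qquad
 w^\pm_j=\begin{cases}\sign(c_j^\pm)&\text{if }|c^\pm_j|>\beta,\\0&\text{otherwise.}\end{cases}
\]
The generator thus takes a soft-thresholded and clipped gradient step, with a small step size in the coordinates where the discriminators disagree. Each discriminator moves towards the thresholded sign of its gradient. One inner step costs three gradient evaluations and $\mathcal O(m)$ arithmetic operations.

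\section{Conclusion}

We determined the first-order complexity of smooth convex-concave minimax problems on high-dimensional boxes, up to logarithmic factors. It is cubic in $1/\varepsilon$, and a method with two discriminators attains it. In this geometry, bilinear games and smooth minimization are both misleading guides to the difficulty of the general problem. We do not know whether the logarithmic dependence on the dimension can be removed, or what the exponent is when the generator ranges over a Euclidean ball.

\appendix

\section{Definitions}\label{sec:def}

We call a differentiable convex function \emph{$\beta$-smooth} if it exceeds its linearization at any point by at most $\frac\beta2\nrm\Delta_\infty^2$, where $\Delta$ is the displacement from that point. The following standard facts are used below.

\begin{enumerate}[(F1)]
\item With respect to $\nrm\cdot_p$, the function $\frac12\nrm\cdot_p^2$ is $(p-1)$-strongly convex for $1<p\le2$ and has a $(p-1)$-Lipschitz gradient for $p\ge2$, see~\cite{bcl}. Hence $\omega$ is $8(r-1)$-smooth. Moreover, $\omega(y)\ge\frac12\nrm y_\infty^2$ and $\ip{\nabla\omega(y)}y=2\omega(y)$.

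\item Let $\Omega$ be continuous and $1$-strongly convex for a norm $|\cdot|$ on a compact convex set. Let $\pi$ maximize $\ip\pi\alpha-\Omega(\pi)$ on this set, with value $V(\alpha)$. Then $V(\alpha+\alpha')\le V(\alpha)+\ip\pi{\alpha'}+\frac12|\alpha'|_*^2$.

\item Let $\varphi$ be continuous on an interval. If $\liminf_{s\to0}s^{-2}(\varphi(t+s)+\varphi(t-s)-2\varphi(t))\ge c$ at every interior point $t$, then $\varphi(t)-ct^2/2$ is convex.

\item Suppose that for each $z$ there is $g(z)$ such that $\mathcal R_z(\Delta):=F(z+\Delta)-F(z)-\ip{g(z)}\Delta$ fulfills $|\mathcal R_z(\Delta)|\le A\nrm\Delta_\infty^2$ for all $\Delta$. Then $g=\nabla F$ is $6A$-Lipschitz from $\nrm\cdot_\infty$ to $\nrm\cdot_1$. To see this, take $\nrm\Delta_\infty=\nrm{z'-z}_\infty$ in the identity
\[
 \ip{g(z')-g(z)}\Delta=\mathcal R_z(z'-z+\Delta)-\mathcal R_z(z'-z)-\mathcal R_{z'}(\Delta).
\]
\end{enumerate}

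\section{Refined theorems}

\subsection{Upper bound}

\begin{theorem}\label{thm:epoch}
Consider the normalized problem and let $\Lambda:=4+24\log(1+d/\gamma)$. If $\gamma\Lambda\le1$, then all queries of Algorithm~\ref{alg} lie in $[-2,2]^m$, and every epoch fulfills
\[
 P(x_{k+1})-P^*\le(1-\gamma)(P(x_k)-P^*)+\gamma^2(5\Lambda^2+150r).
\]
\end{theorem}

\subsection{Lower bound}

\begin{theorem}\label{thm:chain}
Let $M\ge160000$ be an integer, $\mu:=(50M)^{-1/3}$ and $\eta:=\mu^5/20$. There is a differentiable convex-concave function $\Phi_0:\R^M\times\R^M\to\R$ with $\Phi_0(x,y)=-\Phi_0(y,x)$ and the following properties.
\begin{enumerate}[(i)]
\item Its gradient is $L_0$-Lipschitz from $\nrm\cdot_\infty$ to $\nrm\cdot_1$, with $L_0=\mathcal O(\mu^{-1}\log^2M)$.
\item Let $0\le k\le M-2$. If $|x_j|,|y_j|<\eta$ for all $j>k$, then $\partial_{x_j}\Phi_0(x,y)=\partial_{y_j}\Phi_0(x,y)=0$ for all $j>k+1$.
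\item If $\nrm x_\infty\le2$, then $\Phi_0(x,2\cdot\mathbf 1)\ge\frac12-2x_M$.
\end{enumerate}
\end{theorem}

\section{Proof of the upper bound}

\subsection{Preparations}

Fix an epoch with center $x\in\dom f$. Define
\[
 \zeta(s):=(\lambda+|s|)\log(1+|s|/\lambda)-|s| .
\]
Then $\zeta'(s)=\sign(s)\log(1+|s|/\lambda)$, $\zeta''(s)=1/(\lambda+|s|)$ and $0\le\zeta(s)\le|s|\log(1+|s|/\lambda)$. For $g^+,g^-\in\R^d$, and with $a,e,D$ as in Algorithm~\ref{alg}, put
\[
 Z(g^+,g^-):=\min_v\Big\{f(v)+\ip a{v-x}+\frac12\sum_jD_j(v_j-x_j)^2\Big\}+24\sum_j\zeta(e_j).
\]
Let $v$ be the minimizer and let $u$ be the corresponding vector from the algorithm.

\begin{lemma}[separate convexity]\label{lem:Z}
For all $g\in\R^d$,
\begin{align*}
 Z(g,g^-)&\ge Z(g^+,g^-)+\tfrac12\ip{v-x+u}{g-g^+},\\
 Z(g^+,g)&\ge Z(g^+,g^-)+\tfrac12\ip{v-x-u}{g-g^-}.
\end{align*}
\end{lemma}

\begin{proof}
Exchanging $g^+$ and $g^-$ preserves $Z$ and $v$ and changes the sign of $u$, so it suffices to prove the first inequality. Write $g=g^++2\Delta$. Then $a$ and $e$ are replaced by $a+\Delta$ and $e+\Delta$.

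Let $J$ and $J'$ be the old and the new objective inside the minimum. Take $v'\in\dom f$ and set $\xi=v'-v$, so that $|\xi_j|\le2$. Strong convexity gives $J(v')\ge J(v)+\frac12\sum_jD_j\xi_j^2$. We also have
\[
 |e_j+\Delta_j|\ge|e_j|+\sign(e_j)\Delta_j\qquad\text{and}\qquad\tfrac12\big|(v'_j-x_j)^2-(v_j-x_j)^2\big|\le2|\xi_j| .
\]
Together these yield
\[
 J'(v')\ge J(v)+\ip\Delta{v-x}+\frac12\sum_j\sign(e_j)\Delta_j(v_j-x_j)^2-\sum_j\Big(3|\Delta_j||\xi_j|-\frac12D_j\xi_j^2\Big).
\]
Each term of the last sum is at most
\[
 \min\Big\{\frac{9\Delta_j^2}{2D_j},\,6|\Delta_j|\Big\}\le\frac{12\Delta_j^2}{D_j+|\Delta_j|}.
\]
On the other hand, $\zeta''\ge1/(D_j+|\Delta_j|)$ between $e_j$ and $e_j+\Delta_j$. Therefore
\[
 24\zeta(e_j+\Delta_j)\ge24\zeta(e_j)+24\zeta'(e_j)\Delta_j+\frac{12\Delta_j^2}{D_j+|\Delta_j|}.
\]
We add these estimates and minimize over $v'$ to obtain $Z(g,g^-)\ge Z(g^+,g^-)+\ip{v-x+u}\Delta$.
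\end{proof}

\paragraph{Notation.}
At the start of an inner step we have $g^\pm=\nabla_x\Phi(z^\pm,y^\pm)$, where $z^\pm$ is the point at which this gradient was last computed. Initially $z^\pm=x$. The affine functions
\[
 A^\pm(x'):=\Phi(z^\pm,y^\pm)+\ip{g^\pm}{x'-z^\pm}-h(y^\pm)
\]
are lower bounds for $\Phi(\cdot,y^\pm)-h(y^\pm)$. We abbreviate $\bar\omega:=\omega(y^+-y^-)$ and define the potential
\[
 E:=A^+(x)+A^-(x)+2\gamma Z(g^+,g^-)+2(1-\gamma)f(x)-\bar\omega .
\]
Its value at the start of step $t$ is denoted by $E_t$.

\begin{lemma}\label{lem:inv}
At every inner step, $\nrm{z^\pm-x}_\infty\le\gamma\Lambda$, $\nrm{x^\pm-x}_\infty\le\gamma\Lambda$, $\nrm u_\infty\le\Lambda$ and $\nrm e_1\le1$. Moreover,
\begin{equation}\label{eq:e}
 2\gamma\Lambda\nrm e_1\le\tfrac52\gamma^2\Lambda^2+\bar\omega .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $z^\pm$ holds initially. Whenever it holds, Assumption~\ref{ass:smooth} gives
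\[
 \nrm e_1\le\max\{\gamma\Lambda,\tfrac12\nrm{y^+-y^-}_\infty\}\le1 .
\]
Hence $\nrm u_\infty\le\Lambda-2$ and $\nrm{x^\pm-x}_\infty\le\gamma\Lambda$. The new $z^\sigma$ equals $x^\sigma$, which closes the induction. Finally, \eqref{eq:e} follows from $\gamma\Lambda\nrm{y^+-y^-}_\infty\le\frac12\gamma^2\Lambda^2+\bar\omega$.
\end{proof}

\subsection{A potential increase result}

\begin{proposition}\label{prop:E}
Let $\Theta:=(1-\gamma)P(x)+\gamma P^*$, $\bar x_t:=x+\gamma(v_t-x)$ and $\tau_t:=4/(t+4)$. Then
\begin{enumerate}[(i)]
\item $E_t\le2\Theta+3\gamma^2\Lambda^2$ for $0\le t\le T$, and $E_0\ge2\Theta-3$;
\item $G^++G^-\ge2P(\bar x_t)-E_t-7\gamma^2\Lambda^2$ in step $t$;
\item $E_{t+1}\ge E_t+\frac12\tau_t(G^++G^-)-16r\tau_t^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $x^*$ minimize $P$. We use it as a candidate in the definition of $Z$. Since $d\lambda=\gamma$ and $\nrm e_1\le1$,
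\[
 Z(g^+,g^-)\le f(x^*)+\ip a{x^*-x}+2\gamma+\Lambda\nrm e_1 .
\]
Consequently
\[
 E_t\le\sum_{\pm}\Big((1-\gamma)\big(A^\pm(x)+f(x)\big)+\gamma\big(A^\pm(x^*)+f(x^*)\big)\Big)+4\gamma^2+2\gamma\Lambda\nrm e_1-\bar\omega .
\]
The upper bound follows from $A^\pm+f\le P$, \eqref{eq:e} and $\Lambda\ge4$.

On the unit box the normalization gives $|\Phi|\le\frac12$ and $\nrm{\nabla\Phi}_1\le1$. With $\theta:=(1-\gamma)f(x)+\gamma\min f-h(y_0)$ we thus have $\Theta\le\theta+\frac12$ and $E_0\ge2(\theta-\frac12-2\gamma)$. As $\gamma\le\frac14$, this proves the lower bound.

(ii) Take any $w\in\dom h$ and use it as a candidate in both $G^+$ and $G^-$. The terms involving $\nabla\omega$ add up to $\ip{\nabla\omega(y^+-y^-)}{y^+-y^-}=2\bar\omega$. Concavity of $\Phi$ in $y$, convexity in $x$ and $\bar x_t=\frac12(x^++x^-)$ then give
\[
 G^++G^-\ge2\big(\Phi(\bar x_t,w)-h(w)\big)-\sum_\pm\big(\Phi(x^\pm,y^\pm)-h(y^\pm)\big)+2\bar\omega .
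\]
We maximize over $w$. Since $\nrm{x^\pm-z^\pm}_\infty\le2\gamma\Lambda$, smoothness yields
\begin{equation}\label{eq:gaps}
 G^++G^-\ge2P(\bar x_t)-\Big(2f(\bar x_t)+\sum_\pm A^\pm(x^\pm)\Big)-4\gamma^2\Lambda^2+2\bar\omega .
\end{equation}
To estimate the bracket, note that
\[
 \sum_\pm A^\pm(x^\pm)=\sum_\pm A^\pm(x)+2\gamma\ip a{v_t-x}+2\gamma\ip eu .
\]
Furthermore, $f(\bar x_t)\le(1-\gamma)f(x)+\gamma f(v_t)$ and $f(v_t)+\ip a{v_t-x}\le Z(g^+,g^-)$. The bracket is therefore at most
\[
 E_t+\bar\omega+2\gamma\Lambda\nrm e_1\le E_t+2\bar\omega+\tfrac52\gamma^2\Lambda^2 .
\]
Inserting this into~\eqref{eq:gaps} proves (ii).

(iii) We mark updated quantities by a tilde. Since $x^\sigma-x=\gamma(v_t-x+\sigma u)$, Lemma~\ref{lem:Z} shows that $2\gamma Z$ increases by at least $\ip{x^\sigma-x}{\tilde g^\sigma-g^\sigma}$. Hence
\[
 E_{t+1}-E_t\ge\tilde A^\sigma(x^\sigma)-A^\sigma(x^\sigma)-\tilde\omega+\bar\omega .
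\]
The new affine function is exact at $x^\sigma$, while the old one is a lower bound. Thus
\[
 E_{t+1}-E_t\ge\big(\Phi(x^\sigma,\tilde y^\sigma)-h(\tilde y^\sigma)-\tilde\omega\big)-\big(\Phi(x^\sigma,y^\sigma)-h(y^\sigma)-\bar\omega\big).
\]
We have $\nrm{\tilde y^\sigma-y^\sigma}_\infty\le2\tau_t$. By smoothness of $\Phi$ and $\omega$ and convexity of $h$, the right-hand side is at least $\tau_tG^\sigma-2\tau_t^2(1+8(r-1))$. It remains to use $G^\sigma\ge\frac12(G^++G^-)$.
\end{proof}

\subsection{Convergence of the method}

\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
The location of the queries follows from Lemma~\ref{lem:inv}. We combine parts (ii) and (iii) of Proposition~\ref{prop:E} and multiply by $(t+3)(t+4)$, which gives
\[
 (t+3)(t+4)E_{t+1}\ge(t+2)(t+3)E_t+2(t+3)\big(2P(\bar x_t)-7\gamma^2\Lambda^2\big)-256r .
\]
The weights fulfill $\sum_{t<T}2(t+3)=T(T+5)=(T+2)(T+3)-6$. Let $\bar E:=2\Theta+3\gamma^2\Lambda^2$, so that $E_T\le\bar E$ and $\bar E-E_0\le6$ by part (i). Summing over $t$ and using the convexity of $P$, we obtain
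\[
 2P(x_{k+1})-7\gamma^2\Lambda^2\le\bar E+\frac{36+256rT}{T(T+5)}\le\bar E+300r\gamma^2 .
\]
This is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In the normalized problem, $|\Phi|\le\frac12$ on the unit box implies $P(x_0)-P^*\le1$. Since $(1-\gamma)^K\le\gamma$, Theorem~\ref{thm:epoch} gives
\[
 P(x_K)-P^*\le\gamma(1+5\Lambda^2+150r)=\mathcal O\big(\gamma\log^2(m/\gamma)\big).
\]
For small enough $c$, the stated choice of $\gamma$ ensures $\gamma\Lambda\le1$ and makes this bound at most $1/(2\kappa)$. The same holds with the players exchanged, so the gap of the original problem is at most $LR^2/\kappa=\varepsilon$. The number of queries is at most $1+2K(1+3T)=\mathcal O(\gamma^{-3}\log\gamma^{-1})$.
\end{proof}

\section{Proof of the lower bound}

\subsection{Preparations}

The notation of this section is independent of the previous one. Let $M,\mu,\eta$ be as in Theorem~\ref{thm:chain}, so that $\mu\le1/200$. Set
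\[
 w:=\mu^2,\qquad\delta:=\mu^3=\frac1{50M},\qquad b:=wM=\frac1{50\mu}.
\]
Note that $4\le b\le1/w$. Let $\lambda$ be the power of two in $(\delta/2,\delta]$. The numbers $\ell\in\{1,\frac12,\frac14,\dots,\lambda\}$ are called \emph{levels}. There are $\mathcal O(\log M)$ of them, and each fulfills $\eta\le w\ell/10$.

The multipliers range over
\[
 \mathcal Q:=\Big\{q\in\R^M_+:\sum_jq_j\le3\Big\}.
\]
For $q\in\mathcal Q$ and $x\in\R^M$ define the tails and the \emph{violation}
\[
 S_j(q):=\sum_{i>j}q_i\quad(0\le j\le M),\qquad v(q,x):=\max_{1\le j\le M}\big(S_j(q)-x_j\big)_+ .
\]
We need four auxiliary functions.

\emph{An entropy.} With $\tau:=\lambda/M$, define $\psi$ by
\[
 \psi(0)=0,\qquad\psi'(s)=\frac{1}{2\log(1+3/\tau)}\log\frac{s+\tau}{3+\tau}.
\]
It is convex, and $-\frac12\le\psi'\le0$ on $[0,3]$. We put $H_j(q):=\sum_{i\le\min\{j,M\}}\psi(q_i)$. Then
\begin{equation}\label{eq:H}
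 -\tfrac12S_j(q)\le H_{j'}(q)-H_j(q)\le0\qquad\text{for }1\le j\le M,\ j\le j' .
\end{equation}

\emph{A regularizer for distributions.} In dimension at most $M+2$, let $\chi(\pi):=\frac12\nrm\pi_s^2$ with $s=1+1/\log(M+2)$. By (F1) it is $\vartheta^{-1}$-strongly convex for $\nrm\cdot_1$, where $\vartheta:=8\log(M+2)$. Its partial derivatives lie in $[0,1]$ when $\pi\ge0$ and $\nrm\pi_1\le1$.

\emph{A smoothed positive part.} Let $\varphi_\ell$ vanish on $(-\infty,\ell]$, equal $(t-\ell)^2/(2\ell)$ for $t\in[\ell,2\ell]$, and equal $t-\frac32\ell$ for $t\ge2\ell$. It is convex, $1$-Lipschitz and $\ell^{-1}$-smooth, and $(t-2\ell)_+\le\varphi_\ell(t)\le t_+$.

\emph{A smoothed violation.} Let
\[
 t_\ell(q,x):=\max_{\nu\in\R^M_+,\ \nrm\nu_1\le1}\Big\{\sum_j\nu_j\big(S_j(q)-x_j-\ell\big)-\ell\chi(\nu)\Big\},
\]
and let $\nu^\ell$ be the unique maximizer. The function $t_\ell$ is jointly convex and continuously differentiable. In $x$ it is $1$-Lipschitz for $\nrm\cdot_\infty$ and, by (F2), $\vartheta/\ell$-smooth. We have
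\begin{equation}\label{eq:t}
 (v-\tfrac32\ell)_+\le t_\ell\le v,\qquad\text{and}\qquad\nu^\ell_j=0\ \text{ whenever }\ S_j(q)-x_j\le\ell .
\end{equation}
In particular, $\nu^\ell=0$ and $t_\ell=0$ if $v\le\ell$.

\subsection{Pointers}

A \emph{pointer} is a probability vector $\pi\in\R^{M+2}$. We write $\Pi_j:=\sum_{i\ge j}\pi_i$ and use the convention $x_{M+1}=x_{M+2}=0$. For each level define
\begin{align*}
 \Gamma_\ell(q,x):=\max_\pi\Big\{&\sum_{j=1}^{M+2}\pi_j\big(H_j(q)-x_j\big)+w\sum_{j=1}^M\Pi_j\big(\varphi_\ell(x_j)-\ell-\ell\Pi_j\big)\\
 &+b\,\pi_{M+2}\big(t_\ell(q,x)-\ell\pi_{M+2}\big)-\frac{w\ell}2\chi(\pi)\Big\},
\end{align*}
and set
\[
 \Gamma(q,x):=\mu\lambda H_M(q)+\mu\sum_\ell\ell\,\Gamma_\ell(q,x).
\]
For fixed $\pi$ the expression in braces is jointly convex in $(q,x)$, so $\Gamma$ is jointly convex. The maximizer $\pi^\ell$ is unique. By Danskin's theorem $\Gamma$ is continuously differentiable, with
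\begin{align}
 \partial_{q_j}\Gamma&=\theta_j\psi'(q_j)+\rho_j,\label{eq:dq}\\
 \partial_{x_j}\Gamma&=\mu\sum_\ell\ell\big(-\pi^\ell_j+w\Pi^\ell_j\varphi_\ell'(x_j)-b\,\pi^\ell_{M+2}\nu^\ell_j\big),\label{eq:dx}
\end{align}
where
\[
 \theta_j:=\mu\lambda+\mu\sum_\ell\ell\,\Pi^\ell_j,\qquad\rho_j:=\mu b\sum_\ell\ell\,\pi^\ell_{M+2}\sum_{i<j}\nu_i^\ell .
\]
Only levels $\ell<v$ contribute to $\rho_j$, and these sum to at most $2v$. Since $\mu b=1/50$, it follows that
\begin{equation}\label{eq:rho}
 0\le\rho_1\le\dots\le\rho_M\le v(q,x)/25 .
\end{equation}

By optimality, $\pi=\pi^\ell$ is supported on indices that maximize the marginal value
\begin{align*}
 A_j:={}&H_j(q)-x_j+w\sum_{i\le\min\{j,M\}}\big(\varphi_\ell(x_i)-\ell-2\ell\Pi_i\big)\\
 &+\mathbf 1_{\{j=M+2\}}\,b\,(t_\ell-2\ell\pi_{M+2})-\frac{w\ell}2\partial_j\chi(\pi).
\end{align*}
The next two lemmas show that a pointer passes almost all of the mass of $q$, but does not enter the unknown coordinates.

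\begin{lemma}\label{lem:cover}
If $j\le M$ and $\pi_j^\ell>0$, then $S_j(q)\le32\ell$.
\end{lemma}

\begin{proof}
Write $S_j=S_j(q)$ and $v=v(q,x)$, so that $x_j\ge S_j-v$. Every summand $\varphi_\ell(x_i)-\ell-2\ell\Pi_i$ is at least $-3\ell$, and it is nonnegative if $x_i>5\ell$.

We first compare $j$ with $M+2$. By~\eqref{eq:H} and~\eqref{eq:t},
\[
 0\ge A_{M+2}-A_j\ge-v-3b\ell+b(v-\tfrac72\ell)-\tfrac12w\ell\ge(b-1)v-7b\ell .
\]
As $b\ge4$, this gives $v\le10\ell$.

Now let $j'$ be the smallest index in $\{j+1,\dots,M+1\}$ with $x_{j'}\le5\ell$. It exists because $x_{M+1}=0$. The summands strictly between $j$ and $j'$ are nonnegative, so
\[
 0\ge A_{j'}-A_j\ge-\tfrac12S_j+(S_j-v)-5\ell-3w\ell-\tfrac12w\ell\ge\tfrac12S_j-16\ell .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stop}
Let $0\le k\le M-2$ and $|x_j|<\eta$ for all $j>k$. Then $\pi^\ell_j=0$ for all levels $\ell$ and all $k+2\le j\le M+1$. Moreover,
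\[
 \theta_j\le\mu\delta+2\mu\min\{v(q,x),1\}\qquad\text{for }k+2\le j\le M .
\]
\end{lemma}

\begin{proof}
For $i>k$ we have $\varphi_\ell(x_i)=0$. Hence, for $k+2\le j\le M+1$,
\[
 A_j-A_{k+1}\le2\eta-w\ell+\tfrac12w\ell<0,
\]
and so $\pi_j^\ell=0$. The same estimate applies to $j=M+2$ if $t_\ell=0$. Therefore $\pi^\ell_{M+2}>0$ is only possible for levels $\ell<v(q,x)$, whose sum is at most $2\min\{v(q,x),1\}$. Since $\Pi^\ell_j=\pi^\ell_{M+2}$ for $j\ge k+2$, the bound on $\theta_j$ follows.
\end{proof}

\begin{proposition}\label{prop:Gamma}
There is $\beta=\mathcal O(\mu^{-1}\log^2M)$ such that
\begin{enumerate}[(i)]
\item for every $x\in\R^M$, the function $\Gamma(\cdot,x)$ is $\beta^{-1}$-strongly convex on $\mathcal Q$ for $\nrm\cdot_1$;
\item for every $q\in\mathcal Q$, the function $\Gamma(q,\cdot)$ is $\beta$-smooth.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:cover}, $\Pi^\ell_j=1$ whenever $S_{j-1}>32\ell$. If there is such a level, the largest one is at least $S_{j-1}/64$. Otherwise $S_{j-1}\le32\lambda$. In both cases
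\[
 \theta_j\ge\mu(S_{j-1}+\lambda)/64 .
\]
Since $q_j/(S_{j-1}+\lambda)\le\log\big((S_{j-1}+\lambda)/(S_j+\lambda)\big)$ and $M\tau=\lambda$, we deduce
\begin{align*}
 \sum_j\frac1{\theta_j\psi''(q_j)}&\le\frac{128\log(1+3/\tau)}\mu\sum_j\frac{q_j+\tau}{S_{j-1}+\lambda}\\
 &\le\frac{128\log(1+3/\tau)}\mu\big(\log(1+3/\lambda)+1\big)=:\beta_1 .
\end{align*}

Let $q$ be an interior point of a segment in $\mathcal Q$ with direction $\xi$. We use the maximizers $\pi^\ell$ at $(q,x)$ as candidates at $(q\pm s\xi,x)$. Since $t_\ell$ is convex, this gives
\[
 \liminf_{s\to0}\frac{\Gamma(q+s\xi,x)+\Gamma(q-s\xi,x)-2\Gamma(q,x)}{s^2}\ge\sum_j\theta_j\psi''(q_j)\xi_j^2\ge\frac{\nrm\xi_1^2}{\beta_1}.
\]
The last step is the Cauchy-Schwarz inequality. Now apply (F3).

(ii) Write $\Gamma_\ell(q,x)=\max_\pi\{\ip\pi{\alpha(x)}-\Omega(\pi)\}$, where
\[
 \Omega(\pi):=w\ell\sum_{j\le M}\Pi_j^2+b\ell\pi_{M+2}^2+\frac{w\ell}2\chi(\pi).
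\]
This function is $1$-strongly convex for the norm
\[
 |\xi|^2:=2w\ell\sum_{j\le M}\Xi_j^2+2b\ell\xi_{M+2}^2+\frac{w\ell}{2\vartheta}\nrm\xi_1^2,\qquad\Xi_j:=\sum_{i\ge j}\xi_i .
\]
Because $\varphi_\ell$ and $t_\ell$ are $1$-Lipschitz in $x$, the Cauchy-Schwarz inequality and $wM=b$ give
\begin{align*}
 |\ip\xi{\alpha(x+\Delta)-\alpha(x)}|&\le\nrm\Delta_\infty\Big(\nrm\xi_1+w\sum_{j\le M}|\Xi_j|+b|\xi_{M+2}|\Big)\\
 &\le\nrm\Delta_\infty\,|\xi|\,\sqrt{(2\vartheta/w+b)/\ell}.
\end{align*}
For a fixed pointer, $x\mapsto\ip\pi{\alpha(x)}$ is $(b+b\vartheta)/\ell$-smooth. By (F2) and $b\le1/w$, the function $\Gamma_\ell(q,\cdot)$ is therefore $5\vartheta/(w\ell)$-smooth. After multiplication by $\mu\ell$, each level contributes $5\vartheta/\mu$ to the smoothness constant of $\Gamma(q,\cdot)$. We sum over the levels and let $\beta$ be the larger of this sum and $\beta_1$.
\end{proof}

\subsection{The hard function}

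For $p,q\in\mathcal Q$ write $\bar p:=\sum_jp_j$ and $\bar q:=\sum_jq_j$, and let
\[
 \mathcal K(p,q):=\frac12\sum_{i,j}\sign(j-i)\,p_jq_i+\frac{\bar p^2-\bar q^2}4-\bar p+\bar q+\delta\sum_jj\,(p_j-q_j).
\]
This function is convex-concave and fulfills $\mathcal K(p,q)=-\mathcal K(q,p)$. Its partial derivatives are
\begin{equation}\label{eq:dK}
 \partial_{p_j}\mathcal K(p,q)=\gamma_j-S_j(q)-\tfrac12q_j,\qquad\gamma_j:=\delta j+\tfrac12(\bar p+\bar q)-1 .
\end{equation}
The number $\gamma_j$ is the same for both players, which is essential below. We define
\[
 \Phi_0(x,y):=\min_{q\in\mathcal Q}\max_{p\in\mathcal Q}\big\{\ip qy-\ip px+\mathcal K(q,p)+\Gamma(q,x)-\Gamma(p,y)\big\}.
\]
The expression in braces is continuous, jointly convex in $(q,x)$ and jointly concave in $(p,y)$. It therefore has a saddle point $(q,p)$, and the minimum and maximum commute. It follows that $\Phi_0$ is convex-concave and that $\Phi_0(x,y)=-\Phi_0(y,x)$.

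\begin{proof}[Proof of Theorem~\ref{thm:chain}~(i)]
Let $(q,p)$ be a saddle point for $(x,y)$. We show that the gradient of $\Phi_0$ is
\begin{equation}\label{eq:grad}
 g(x,y):=\big(-p+\nabla_x\Gamma(q,x),\ q-\nabla_y\Gamma(p,y)\big).
\end{equation}

Let $\mathcal D(\xi,\Delta_y)$ be the difference between $\Gamma(p+\xi,y+\Delta_y)$ and the linearization of $\Gamma$ at $(p,y)$. This function is convex, so Proposition~\ref{prop:Gamma} implies
\[
 \mathcal D(\xi,\Delta_y)\ge2\mathcal D(\xi/2,0)-\mathcal D(0,-\Delta_y)\ge\frac1{4\beta}\nrm\xi_1^2-\frac\beta2\nrm{\Delta_y}_\infty^2 .
\]
To bound $\Phi_0(x+\Delta_x,y+\Delta_y)$ from above, we keep $q$ fixed and maximize over $p+\xi\in\mathcal Q$. We use the smoothness of $\Gamma(q,\cdot)$, the concavity of $\mathcal K(q,\cdot)$ and the first-order optimality of $p$. With $\Delta=(\Delta_x,\Delta_y)$, this gives
\begin{align*}
 &\Phi_0(x+\Delta_x,y+\Delta_y)-\Phi_0(x,y)-\ip{g(x,y)}\Delta\\
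 &\qquad\le\frac\beta2\nrm{\Delta_x}_\infty^2+\frac\beta2\nrm{\Delta_y}_\infty^2+\sup_\xi\Big\{-\ip\xi{\Delta_x}-\frac1{4\beta}\nrm\xi_1^2\Big\}\le2\beta\nrm\Delta_\infty^2 .
\end{align*}
Keeping $p$ fixed instead gives the lower bound $-2\beta\nrm\Delta_\infty^2$. By (F4), $g=\nabla\Phi_0$ is Lipschitz with constant $L_0=12\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}~(ii)]
Let $(q,p)$ be a saddle point for $(x,y)$. We write $v,\theta_j,\rho_j$ for the quantities belonging to $(q,x)$ and $v',\theta'_j,\rho'_j$ for those belonging to $(p,y)$. By~\eqref{eq:dq} and~\eqref{eq:dK}, the optimality conditions read
\begin{align}
 x_j+\gamma_j-S_j(q)-\tfrac12q_j+\theta_j'\psi'(p_j)+\rho_j'+\alpha_p&\ge0,\quad\text{with equality if }p_j>0,\label{eq:kktp}\\
 y_j+\gamma_j-S_j(p)-\tfrac12p_j+\theta_j\psi'(q_j)+\rho_j+\alpha_q&\ge0,\quad\text{with equality if }q_j>0.\label{eq:kktq}
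\end{align}
Here $\alpha_p,\alpha_q\ge0$ are the multipliers of the constraints $\bar p\le3$ and $\bar q\le3$.

We claim that $p_j=q_j=0$ for $j>k+1$. Suppose not, and let $J\ge k+2$ be the last index at which $p$ or $q$ is nonzero. By symmetry we may assume $p_J>0$. Put $\hat\gamma:=\gamma_J+\rho_J'+\alpha_p$.

We use the equality~\eqref{eq:kktp} at $J$ and the inequality~\eqref{eq:kktp} at $J-1$. Since $-\frac12\le\psi'\le0$ and $\rho'_{J-1}\le\rho'_J$, they give
\[
 \hat\gamma\le\eta+\tfrac12q_J+\tfrac12\theta_J'\qquad\text{and}\qquad\hat\gamma\ge\delta-\eta+q_J .
\]
Subtracting the second inequality from twice the first yields $\hat\gamma\le\theta'_J+3\eta-\delta$. Because $\hat\gamma\ge\delta-\eta$ and $\eta\le\delta/4$, we conclude that
\begin{equation}\label{eq:theta}
 \theta_J'\ge\delta\qquad\text{and}\qquad\gamma_J\le\hat\gamma\le\theta_J' .
\end{equation}
Lemma~\ref{lem:stop} shows that $\theta'_J<\frac12$. Hence $\bar p+\bar q<3$, and so $\alpha_p=\alpha_q=0$.

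Next we bound $V:=\max\{v,v'\}$. For $j\le J$, conditions~\eqref{eq:kktp} and~\eqref{eq:kktq} together with~\eqref{eq:rho} and~\eqref{eq:theta} imply
\[
 \max\{S_j(q)-x_j,\ S_j(p)-y_j\}\le\gamma_j+V/25\le\theta'_J+V/25 .
\]
For $j>J$ the tails vanish, so the left-hand side is at most $\eta\le\theta_J'$. Consequently $V\le2\theta'_J$. Lemma~\ref{lem:stop} and~\eqref{eq:theta} now give
\[
 \theta_J'\le\mu\delta+2\mu V\le5\mu\,\theta_J',
\]
which is impossible. This proves the claim.

Finally, let $j>k+1$. Then $p_j=0$, and $\pi^\ell_j=0$ by Lemma~\ref{lem:stop}. As $|x_j|<\ell$ and $S_j(q)=0$, we also have $\varphi_\ell'(x_j)=0$ and, by~\eqref{eq:t}, $\nu^\ell_j=0$. Thus $\partial_{x_j}\Phi_0(x,y)=0$ by~\eqref{eq:dx} and~\eqref{eq:grad}. The same argument applies to $y_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}~(iii)]
Let $q\in\mathcal Q$ and $\nrm x_\infty\le2$. Then $\varphi_\ell(x_j)\le2$ and $t_\ell\le5$, so $\Gamma_\ell\le2+7b$. The pointer concentrated at $j=1$ shows that $\Gamma_\ell\ge-4$. Hence
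\[
 -9\mu\le\Gamma(q,x)\le4\mu+\tfrac{14}{50}.
\]
Now let $p$ have the entry $2$ at position $M$ and zeros elsewhere. For every $q\in\mathcal Q$ we have $\mathcal K(p,q)\le2\bar q-1+2\delta M$. Using this $p$ in the definition of $\Phi_0$, we obtain
\[
 \Phi_0(x,2\cdot\mathbf 1)\ge1-2x_M-\tfrac2{50}-\tfrac{14}{50}-13\mu\ge\tfrac12-2x_M .\qedhere
\]
\end{proof}

\subsection{Hiding the coordinates}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M:=\max\{N+1,160000\}$, and let the block size $B$ be chosen below. We may assume $d=n=MB$, since $\Phi$ can ignore additional coordinates. Split $x$ into blocks $x^{[1]},\dots,x^{[M]}\in\R^B$, and likewise $y$. For vectors $s_1,\dots,s_M\in\R^B$ with $\nrm{s_j}_1=1$ define
\[
 (\mathcal Sx)_j:=\frac2R\ip{s_j}{x^{[j]}},\qquad\Phi(x,y):=\frac{LR^2}{4L_0}\,\Phi_0(\mathcal Sx,\mathcal Sy).
\]
This function fulfills Assumption~\ref{ass:smooth}.

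The point $y^*$ with blocks $R\sign(s_j)$ is feasible and fulfills $\mathcal Sy^*=2\cdot\mathbf 1$. Moreover, $\Phi(y,y)=0$ for all $y$. By Theorem~\ref{thm:chain}~(iii), every feasible output with $(\mathcal S\hat x)_M\le0$ therefore has
\begin{equation}\label{eq:final}
 G(\hat x,\hat y)\ge\Phi(\hat x,y^*)-\Phi(\hat y,\hat y)\ge\frac{LR^2}{8L_0}.
\end{equation}
Infeasible outputs have infinite gap. Since $L_0=\mathcal O(N^{1/3}\log^2N)$, this is the claimed bound.

Let $\Phi^{(k)}$ be defined like $\Phi$, but with $s_j$ replaced by $0$ for $j>k$. We call $(x,y)$ \emph{$k$-blind} if $|(\mathcal Sx)_j|,|(\mathcal Sy)_j|<\eta$ for all $j\ge k$. Let $1\le k\le N$ and apply Theorem~\ref{thm:chain}~(ii) with $k-1$. On the open convex set where all coordinates $j\ge k$ are smaller than $\eta$ in absolute value, $\Phi_0$ does not depend on the coordinates $j>k$. Hence $\Phi$ and $\Phi^{(k)}$ have the same value and gradient at every $k$-blind point.

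Consider the \emph{simulated run} in which the $k$-th query is answered using $\Phi^{(k)}$. If necessary, the method is extended arbitrarily, within its allowed query region, to answers that no admissible function produces. In this run the $k$-th query depends only on $s_1,\dots,s_{k-1}$, and the output only on $s_1,\dots,s_N$. If the $k$-th query is $k$-blind for every $k$, then the simulated run coincides with the run on $\Phi$.

(i) Let $B=2M$. After the $k$-th query we choose $s_k$ orthogonal to the $k$-th blocks of both components of all queries so far. After the output we choose each remaining $s_j$ orthogonal to the $j$-th blocks of all queries and of $\hat x$. Each choice involves at most $2N+1<B$ linear conditions and is therefore possible. Then the $k$-th query is $k$-blind for every $k$, and $(\mathcal S\hat x)_M=0$, so~\eqref{eq:final} applies. The dimension is $MB=\mathcal O(N^2)$.

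(ii) Let $B=\lceil32\eta^{-2}\log(16M^2)\rceil$. Draw the $s_j$ independently and uniformly from $\{\pm1/B\}^B$, and fix the random seed of the method. For $j\ge k$, the vector $s_j$ is independent of the $k$-th query $(x,y)$ of the simulated run. Given that query, $(\mathcal Sx)_j$ is a sum of $B$ independent symmetric terms of absolute value at most $4/B$. Hoeffding's inequality gives
\[
 \mathbb P\big(|(\mathcal Sx)_j|\ge\eta\big)\le2\exp(-B\eta^2/32)\le\frac1{8M^2},
\]
and the same holds for $y$. By a union bound over at most $2NM$ events, the two runs coincide with probability at least $3/4$.

The simulated output is independent of $s_M$, so by symmetry it fulfills $(\mathcal S\hat x)_M\le0$ with probability at least $1/2$. Thus~\eqref{eq:final} holds with probability at least $1/4$ over the vectors $s_j$. Averaging over the seed, we find a fixed choice of these vectors for which it holds with probability at least $1/4$ over the seed. The dimension is $MB=\mathcal O(M^{13/3}\log M)=\mathcal O(N^5)$.
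\end{proof}

\end{document}
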